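# Learning and Control in Queueing Networks with Unknown Waiting-Time Utilities

Claude

*Autonomous unpublished manuscript*

We study a bipartite network of dispatchers and servers in which the mean utility of a job is an unknown nonincreasing function of its waiting time, with one function per link. The arrival and service statistics are also unknown. Regret over $T$ slots is measured against the optimal dynamic policy that knows the model. Fu and Modiano obtained polylogarithmic regret when utility does not depend on waiting, and left the present case open.

We first show that for one server with any number of dispatchers, over all loads up to and including the critical load, the minimax regret is $T^{3/5}$ up to logarithmic factors. We next show that every network admits regret $O(T\log\log T/\log T)$, but that no exponent below one holds for all networks. For every $\varepsilon>0$ there is a fixed, strictly underloaded network whose minimax regret is not $O(T^{1-\varepsilon})$, even with known statistics and noiseless observations.

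## 1 INTRODUCTION

Consider dispatchers that route jobs to servers with queues, where each completed job returns a noisy utility. Fu and Modiano [1] showed that, under non-degeneracy conditions, polylogarithmic regret is possible if the mean utility depends only on the dispatcher and the server. The first direction they leave open is to let it depend on the waiting time.

This changes the problem substantially. In [1] a backlog costs nothing before the horizon, and a static linear program describes the optimum. When utility decays, the optimal policy depends on the ages of all waiting jobs. The unknown on each link becomes a function, and learning its value at $w$ requires making jobs wait about $w$ slots. We assume only that these functions are bounded and nonincreasing, which allows hard deadlines, discounting and tiered service agreements.

We prove three results.

1. For one server the minimax regret is $\tilde\Theta(T^{3/5})$ (Theorems 1 and 2). No deadline, buffer bound, smoothness or spare capacity is assumed.
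2. Every network can be learned with sublinear regret, uniformly over all utility functions and statistics (Theorem 3).
3. For each $k\ge 2$ some network forces regret of order $T^{1-2/(k+1)}$ at infinitely many horizons (Theorem 4).

Our policies use exact planning, and we make no claim of computational efficiency.

Section 2 gives the model and Section 3 its structural properties. Section 4 explains the results and earlier work. Sections 5 and 6 treat one server and general networks. The proofs are in the appendices.

## 2 MODEL AND PROBLEM FORMULATION

There are $N$ dispatchers, $M$ servers and a set of links between them. The input $\xi(t)$ in slot $t$ consists of the arrivals $a_n(t)$ and offered services $c_m(t)$, all in $\{0,\dots,C\}$, with means $\lambda_n$ and $\mu_m$. The inputs are i.i.d. over time with unknown law $P$. Their coordinates may be dependent.

After seeing $\xi(t)$, the controller routes each new job along a link and serves at most $c_m(t)$ jobs of its choice at each server $m$. It may discard jobs. The system starts empty.

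A job on link $e$ that is served $w\ge0$ slots after its arrival has *wait* $w$. It yields an observed utility equal to $v_e(w)$ plus independent, centered, 1-sub-Gaussian noise. Each $v_e:\mathbb Z_{\ge0}\to[0,1]$ is unknown and nonincreasing. Unserved jobs yield nothing.

Let $V_T$ be the largest expected utility in $T$ slots of a non-anticipating policy that knows $P$ and $v$. The *regret* of a policy is $V_T$ minus its expected utility.¹

A *single-server system* has $M=1$, $\sum_n\lambda_n\le\mu_1$, and $\mathbb P(a_n\ge1,c_1\ge1)\ge p_0$ for every $n$, where $p_0>0$ is known. The load condition is feasibility of the static program of [1]. Here we write $v_n$ for the utility function of dispatcher $n$.

Throughout, $K$ denotes constants that depend only on $N,M,C,p_0$ and may change between lines. The notation $\tilde O$ also hides powers of $\log T$, and $T$ is large. An event has *high probability* if it fails with probability $\tilde O(T^{-2})$. Such failures add $O(1)$ regret.

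¹ The benchmark in [1] may also see future inputs. That would force linear regret here. Suppose one job is served per slot, and a job worth $1/2$ must be served now while a job worth $1$ can wait one slot. The right choice depends on whether an urgent job worth $1$ arrives next.

## 3 PRELIMINARIES

### 3.1 The Long-Run Utility

An $L$-slot *plan* is a deterministic policy that starts empty and ignores utility observations. By dynamic programming, a plan attains $V_L$. Leftover jobs can be discarded, so $V_L$ is superadditive and
$$g:=\lim_L V_L/L=\sup_L V_L/L .$$
The *loss* of an $L$-slot run is $gL$ minus its expected utility. Regret is at most total loss.

**Proposition 1.**

*(a) In a single-server system, $gL-V_L\le K\sqrt L$.*

*(b) In every network, $gL-V_L\le KL\log\log L/\log L$ for $L\ge 3$.*

*(c) If all utilities vanish at waits $w\ge D$, then $gL-V_L\le KD$.*

### 3.2 Structure of Near-Optimal Plans

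The next result says that a good single-server plan rarely lets many jobs lose value at the same time.

Let $W$ divide $L$ and $L$ divide $H$. Cut the run of an $H$-slot plan into windows of $L$ slots and choose one uniformly. For a fixed dispatcher $n$, let $Z(U)$ count its jobs that arrive in this window and are served with wait in $U$.

**Proposition 2.** *Suppose that a single-server plan has loss at most $\epsilon H$, and that $v_n(W)-v_n(w)\ge\eta>0$ for all $w\in U$. Then for every integer $B\ge1$,*
$$\mathbb E\,(Z(U)-BL/W)^+\le KL(\epsilon+1/B)/\eta .$$

### 3.3 Sensitivity to the Network Statistics

Fix utilities in $[0,1]$ and a law $Q$. The *gap* of a decision is the amount by which it falls short of the maximum in the $L$-slot Bellman equation for $Q$. Let $\Gamma_Q\in[0,KL^2]$ be the sum of the gaps along a run.

**Proposition 3.** *For every policy and every true law $P$,*
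$$\big|V_L(Q)-\mathbb E_P[\text{utility}]-\mathbb E_P\Gamma_Q\big|\le KL\|P-Q\|_1 .$$
*In particular, $|V_L(P)-V_L(Q)|\le KL\|P-Q\|_1$. The utilities need not be monotone.*

These propositions are proved in **Appendix A**.

## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

A single server can cap its backlog at $W$ and lose only $O(1/W)$ jobs per slot. So most jobs wait about $W$ slots only if utility falls by $O(1/W)$ over that range. This leaves $W$ waits whose utilities can hide differences of size $W^{-2}$. They cost regret $\min\{\sqrt{WT},\,T/W^2\}$, which is largest at $W=T^{1/5}$.

Matching this bound meets two obstacles. Accurate plans last $T^{4/5}$ slots, so few complete plans can be tried. We run short windows of them instead, with a simulated past. Also, the utility functions may have cliffs, which must be located using only the waits that good plans produce. We do this with an experimental design that converges in $O(\log^2T)$ rounds.

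In a network, routing can make backlogs oscillate on purpose. We build nested oscillations in which each level is worthwhile only if the next is much slower. A decision in the first slots then depends on utilities at waits too long to have been observed.

### 4.2 Discussion

*4.2.1 Learning Utilities in Queues.* Unknown utilities are treated in [1–5]. In those works waiting may delay feedback or be penalized separately, but it does not enter the unknown utility. Lee and Vojnović [6] learn linear holding costs for a given batch of jobs. Van Mieghem [7] optimizes known convex delay costs in heavy traffic. We know of no earlier regret bound for arbitrary monotone waiting-time utilities.

*4.2.2 Online Learning.* An unknown monotone function also appears in posted pricing [8], where the worst-case exponent is $2/3$. We use phased elimination with experimental design [9], sampling from an uncertain region as in active learning [10], and the hidden-arm lower bound of [11].

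*4.2.3 Reinforcement Learning and Control.* Tabular bounds [12] grow with the number of states, which here is exponential in the longest wait. Theorem 3 uses their optimism principle, and Proposition 3 is a form of the simulation lemma [13]. The buffer estimate is a Kingman-type drift calculation [14]. Our nested oscillations resemble lot-sizing cycles [15]. Random flexible arrivals are used to test earlier commitments in the hardness proof of [16], and we use that idea too.

## 5 THE WINDOW-ELIMINATION POLICY

This section concerns single-server systems. We describe the policy for a known law $P$. Appendix C removes this assumption.

### 5.1 Confidence Widths

Set $\beta=K\log T$. Let $\mathcal V$ contain the nonincreasing utility vectors $v'$, with values in $[0,1]$, that pass the following test. For every dispatcher, every interval $I$ of waits and every $j$, the first $j$ samples with waits in $I$ have a total within $\sqrt{\beta j}$ of the total predicted by $v'$.

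By the sub-Gaussian martingale inequality, with high probability $v\in\mathcal V$ at all times. Let $\bar v$ and $\underline v$ be the pointwise supremum and infimum of $\mathcal V$. The *width* $\omega=\bar v-\underline v$ can only shrink over time.

**Fact.** *Suppose that $v_n$ varies by at most $\theta/4$ on $[w_1,w_2]$, and that $[w_1,w]$ and $[w,w_2]$ each hold at least $64\beta/\theta^2$ samples. Then $\omega_n(w)\le\theta$.*

Indeed, $v'_n(w)$ is at most the average of $v'_n$ over the left samples, which is at most $v_n(w)+\theta/2$. The right samples give the matching lower bound.

### 5.2 Window Experiments

A plan can be simulated beside the real system. Such a *reference run* may begin earlier, on simulated input, and then continue on the real input. The server *shadows* it by first serving those of its jobs that the reference run serves, and then spending spare service on other jobs. A job that is neither discarded nor left over is served no later than in the reference run, so it earns at least as much.

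The *$(L,W)$-window experiment* of an $H$-slot plan takes repetitions of the plan as its reference run. It starts empty at a uniformly chosen window of the first repetition and shadows for $3L$ slots. Spare service goes only to jobs of age at least $2W$. Leftover jobs are discarded.

**Lemma 1.** *If the plan has loss at most $\epsilon H$, the experiment has loss at most $3\epsilon L+K(W+\sqrt L)$. For $U\subseteq[0,2W)$, it observes all the samples counted by $Z(U)$.*

### 5.3 The Learning Routine

The routine NARROW takes a dispatcher $n$, a set $J$ of waits, a finite family of experiments, and parameters $\theta,\kappa,b,\tau$.

A *design* is a distribution over pairs consisting of an experiment and a rule that marks at most $b$ of its samples, without looking at their utilities. Write $\nu(w)$ for the expected number of marked samples with wait $w$.

Put $\alpha=1-1/\log T$. The routine performs $K\log^2T$ rounds, each as follows.

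1. Set $U=\{w\in J:\omega_n(w)>\theta\}$.
2. Choose a design maximizing $\Phi_U(\nu)=\sum_{w\in U}\nu(w)^\alpha$.
3. Run $\lceil K\kappa(b+\theta^{-2})\log T/\tau\rceil$ independent experiments from it.

**Lemma 2.** *Let $b\le T^2$ and $\tau\ge1/T$. Suppose that $J$ is covered by $\kappa$ intervals, on each of which $v_n$ varies by at most $\theta/4$. With high probability, the final set $U$ satisfies $\mathbb E\min\{Z(U),b\}\le\tau$ for every experiment in the family.*

Both lemmas are proved in **Appendix B**.

### 5.4 The Joint Policy

Let $\delta$ be a power of $1/4$ within a factor 4 of $T^{-2/5}$. Put $H=\delta^{-2}$ and $\Lambda=\log^4T$. For an $H$-slot plan $\pi$, let $x^\pi_n(w)$ be the expected number of jobs per slot from dispatcher $n$ that it serves with wait $w$.

**Algorithm 1: The Window-Elimination Policy**

1. Use test jobs to bring all widths on $[0,H]$ down to $\sqrt\delta/\Lambda$ and to find a fallback plan (Appendix C, Step 1). Make every $H$-slot plan a *candidate*.
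2. For each phase $\epsilon=\sqrt\delta,\sqrt\delta/2,\dots,\delta$:
   - Remove each candidate $\pi$ with $\langle x^\pi,\bar v\rangle<\langle x^{\pi'},\underline v\rangle$ for some candidate $\pi'$.
   - For each scale $u=\sqrt\delta,\sqrt\delta/2,\dots,\epsilon$, each dispatcher $n$, and each block $\{0\}$ or $[W,2W)$ with $W=1,2,4,\dots,H/2$:
     - Let $A$ be the waits in the block with width at most $2u/\Lambda$. For $w\in A$ put $d(w)=\bar v_n(\min A)-\bar v_n(w)$.
     - Split $A$ into groups $J_1=\{d<4u\}$ and $J_k=\{2ku\le d<4ku\}$ for $k=2,4,8,\dots$. Call NARROW on each nonempty group, with $\theta=u/\Lambda$ and the following choices.
     - For $J_1$, use complete runs of the candidates, with $\kappa=K\Lambda$, $b=CH$ and $\tau=H\epsilon/u$.
     - For $k\ge2$, put $r=1/(\epsilon kW)$ and skip the group if $r\le\epsilon/u$. Otherwise use the $(L,W)$-window experiments of the candidates, with $L=\max\{W,1/(ru^2)\}$, $\kappa=K\Lambda\min\{k,W\}$, $b=rL$ and $\tau=L\epsilon/u$.
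3. Repeat any candidate.

If fewer than $3H$ slots remain when a run or experiment is due to start, repeat the fallback plan instead.

### 5.5 Analysis

**Theorem 1.** *There is a policy, knowing neither $P$ nor $v$, with regret $\tilde O(T^{3/5})$ in every single-server system.*

**Theorem 2.** *Every policy has regret $\Omega(T^{3/5}/\log^{1/5}T)$ in some single-server system with $N=1$, $C=2$, $p_0=1/4$ and deterministic service, even if it knows $P$.*

The proofs are in **Appendices C and D**.

## 6 GENERAL NETWORKS

**Theorem 3.** *Every network has a policy with regret at most $KT\log\log T/\log T$ for all $P$ and $v$. If the utilities vanish from a known wait $D$ onward, regret $\tilde O(D\sqrt T)$ is attainable.*

**Theorem 4.** *For every $k\ge2$ there are a network, a law $P$ with rates strictly inside the capacity region, and a constant $c>0$ such that the following holds for infinitely many $T$. Every policy has regret at least $cT^{1-2/(k+1)}$ for some nonincreasing utilities, even if it knows $P$ and observes utilities without noise.*

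The law in Theorem 4 has dependent coordinates within a slot. The proofs are in **Appendices E and F**.

## 7 CONCLUSION

With unknown waiting-time utilities, one server has regret exponent $3/5$. All networks are learnable, but their exponents have supremum one. We have not determined the exponent of each individual network, or whether Theorem 4 holds when all nodes have independent inputs. Computationally efficient policies also remain to be found.

## A PROOFS OF PROPOSITIONS 1–3

**Proof of Proposition 1.** Cut an optimal run of $jL$ slots into $j$ windows and choose one uniformly. The jobs arriving in it earn $V_{jL}/j$ in expectation, which tends to $gL$ as $j\to\infty$.

For (a), shadow this window from an empty queue, without idling. The backlog is a reflected random walk with bounded steps and nonpositive drift. By Doob's inequality, at most $K\sqrt L$ jobs are left over in expectation.

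For (c), copy the window's decisions. Only jobs arriving in its last $D$ slots can lose utility.

For (b), let $r$ be the largest integer with $r^{3r+1}\le L$, so $r\asymp\log L/\log\log L$. By monotonicity, some $w\in\{1,r^3,\dots,r^{3r-3}\}$ satisfies
$$\sum_e\big(v_e(w)-v_e(r^3w)\big)\le NM/r .\tag{1}$$

Cut a long optimal run into windows of $rw$ slots. Call a service *external* if its job arrived before the current window. A *frame* consists of $r^2$ real windows. In each, draw a reference window independently and uniformly, simulate its past, and copy its routing and non-external services. Use each external service on a job of the same link left from an earlier window of the frame, if there is one.

Fix a link. In real window $i$, let $X_i$ count its external services and $Y_i$ its newly routed jobs that the reference leaves unserved in that window. The pairs $(X_i,Y_i)$ are i.i.d. and bounded by $Crw$. Also $\mathbb EX_i\le\mathbb EY_i$, since each externally served job was left over by its own arrival window.

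The number of external services that find no job is $\max_j(\sum_{i\le j}X_i-\sum_{i<j}Y_i)$. Its expectation is at most $Kr^2w$ by Doob's inequality. External services with reference wait below $w$ occur in the first $w$ slots of a window, so there are at most $Kr^2w$ of them. Every other external service is given a job with wait below $r^3w$, and loses at most $K/r$ by (1).

A frame has $r^3w\le L/r$ slots and loses $K/r$ per slot. Concatenating frames proves (b). □

**Proof of Proposition 2.** Shadow the whole plan without idling. At the end of each slot, discard jobs so that at most $B$ remain.

Let $q$ be the backlog, $X$ the arrivals minus the offered service, and $y=(q+X-B)^+$ the number discarded. The next backlog satisfies $q'^2\le(q+X)^2-2By$. Since $\mathbb EX\le0$, the total number $Y$ of discards has $\mathbb EY\le KH/B$.

Consider the jobs of dispatcher $n$ whose reference wait lies in $U$. Let $G$ count those that the shadow serves with wait at most $W$. Each gains at least $\eta$. The shadow earns at most $gH$ in expectation, so
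$$\eta\,\mathbb EG\le\epsilon H+\mathbb EY .$$

Each remaining undiscarded job of this kind is present at the end of the block of $W$ slots in which it arrived. So there are at most $BL/W$ of them per window. The excesses over $BL/W$, summed over all windows, are therefore at most $G+Y$. Divide by $H/L$ and use $\eta\le1$. □

**Proof of Proposition 3.** Let $F_t(s,\xi)$ be the optimal remaining utility under $Q$ from state $s$, after input $\xi$ is seen. Put $\bar F_t(s)=\mathbb E_QF_t(s,\xi)$. If $r_t$ is the mean utility earned in slot $t$, telescoping gives
$$V_L(Q)-\sum_tr_t=\Gamma_Q+\sum_t\big(\bar F_t(s_t)-F_t(s_t,\xi(t))\big).$$

A controller facing one input can imitate a controller facing another. It loses only jobs that arrive or are served in that slot. So $F_t(s,\cdot)$ has oscillation at most $(N+M)C$, and each summand has expectation at most $K\|P-Q\|_1$ in absolute value.

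For the second claim, take the optimal policy for $P$, use $\Gamma_Q\ge0$, and then exchange $P$ and $Q$. □

## B PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Each of the three windows has a uniform position within a repetition. Their jobs therefore earn at least $3L(g-\epsilon)$ in the reference run, in expectation.

Service is wasted only when all remaining jobs are younger than $2W$, and then the backlog is at most $2NCW$. The final backlog is thus at most $2NCW$ plus the largest suffix sum of arrivals minus offered service. Its expectation is at most $K(W+\sqrt L)$, which gives the loss bound.

Jobs younger than $2W$ are served exactly when the reference serves them. Since $2W\le2L$, the second claim follows. □

**Proof of Lemma 2.** Consider a round with design $\nu$ that changes $U$ to $U'\subseteq U$.

By the Fact, the waits of width above $\theta$ in each covering interval lie in a prefix and a suffix, each holding fewer than $64\beta/\theta^2$ samples. Hence $U'$ lies in a union of $2\kappa$ intervals holding fewer than $128\kappa\beta/\theta^2$ samples.

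There are at most $(T+1)^{4\kappa}$ such unions. For a fixed union $A$, the experiments give i.i.d. numbers of marks in $A$, bounded by $b$ and with mean $\nu(A)$. Apply the multiplicative Chernoff bound and a union bound. With probability $1-T^{-3}$, every $A$ with $\nu(A)>e^{-8}\tau$ receives more than $128\kappa\beta/\theta^2$ marks. Therefore
$$\nu(U')\le e^{-8}\tau .\tag{2}$$

For $0\le y\le T^2$ we have
$$e^{-2}y\le y^\alpha\le e^4(y+T^{-4}).\tag{3}$$
Let $\Phi^*_U$ be the maximum of $\Phi_U$. If $\Phi^*_U>e^{-2}\tau$, then (2) and (3) give $\Phi_{U'}(\nu)\le\Phi^*_U/2$.

Let $\nu'$ maximize $\Phi_{U'}$. The average of two designs is a design, so concavity gives
$$\Phi_U^*\ge\Phi_U\Big(\frac{\nu+\nu'}2\Big)\ge2^{-\alpha}\Phi_{U\setminus U'}(\nu)+\tfrac12\Phi_{U'}(\nu)+\tfrac12\Phi^*_{U'} .$$
Rearranging,
$$\Phi^*_{U'}\le\Phi^*_U-(2^{1-\alpha}-1)\Phi_{U\setminus U'}(\nu)\le\Big(1-\frac1{3\log T}\Big)\Phi_U^* .$$

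Initially $\Phi^*_U\le KT^2$, and it never increases. After $K\log^2T$ rounds it is at most $e^{-2}\tau$. By (3), every design then has mass at most $\tau$ on $U$. Apply this to one experiment, with the rule that marks $\min\{Z(U),b\}$ samples in $U$. □

## C PROOF OF THEOREM 1

Steps 1–4 assume that $P$ is known. They bound the total loss by $\tilde O(\delta^{-3/2}+\delta T)=\tilde O(T^{3/5})$.

**Step 1: Test jobs.** Let $\theta=\sqrt\delta/\Lambda$ and treat one dispatcher at a time. To *test* a wait $w$, reserve one arriving job, if there is one, in each of $K\theta^{-2}\log T$ consecutive slots. Serve it at age $w$ if service is offered then, and discard it otherwise.

Each slot yields a sample with probability at least $p_0^2$, and each input affects at most two of these trials. By the bounded-differences inequality and the Fact, the width at $w$ becomes at most $\theta/4$ with high probability. Tests started in increasing order of $w$ never need the same service slot.

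To cover $[0,H']$, where $H'$ is a power of two, first test both endpoints. Then proceed in rounds. In each, test the midpoint between every two consecutive tested waits $w_1<w_2-1$ with $\bar v_n(w_1)-\underline v_n(w_2)>\theta$. The true utility drops by more than $\theta/2$ across such a pair, so there are at most $2/\theta$ of them.

After $\log_2H'$ rounds, all widths on $[0,H']$ are at most $\theta$. This takes $\tilde O(\delta^{-3/2})$ test jobs and $\tilde O(\delta^{-3/2}+H')$ slots.

First do this with $H'=1/\delta$, discarding all other jobs. The fallback plan is the best $(1/\delta)$-slot plan for $\underline v$. It loses at most $K\sqrt\delta$ per slot by Proposition 1(a).

Next do it with $H'=H$, while repeating the fallback plan and giving test jobs priority. Each test job costs at most its own utility and that of one displaced job. The total loss is $\tilde O(\delta^{-3/2}+H\sqrt\delta)=\tilde O(\delta^{-3/2})$.

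**Step 2: Accuracy within a phase.** We prove by induction that at the start of phase $\epsilon$, an optimal $H$-slot plan is a candidate and every candidate satisfies
$$\langle x^\pi,\omega\rangle\le\epsilon .\tag{4}$$
Step 1 gives this for the first phase. Elimination retains the optimal plan. By (4) and Proposition 1(a), every survivor has loss at most $K\epsilon H$.

Fix a nonempty group $J_k$, and let $U$ be its waits with width above $u/\Lambda$ after it is processed. We claim that every candidate satisfies
$$x_n^\pi(U)\le K\epsilon/u .\tag{5}$$

The true utility varies by at most $5ku$ on $J_k$, and the block $[W,2W)$ has only $W$ waits. So the covering hypothesis of Lemma 2 holds. For $k=1$ we have $Z(U)\le CH=b$, and Lemma 2 gives (5).

For $k\ge2$, every $w\in J_k$ satisfies
$$v_n(W)-v_n(w)\ge2ku-2u/\Lambda\ge ku .$$
Since $\epsilon k\le uk\le1$, the number $B=1/(\epsilon k)$ is a positive integer, and $B/W=r$. Proposition 2 gives
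$$x^\pi_n(U)=\frac{\mathbb EZ(U)}L\le\frac{\mathbb E\min\{Z(U),rL\}}L+\frac{K\epsilon}u .$$
If the group is skipped, take $L=W$ and use $r\le\epsilon/u$. Otherwise
$$1/(ru^2)<1/(\epsilon u)\le\epsilon^{-2}\le H,\tag{6}$$
so the chosen $L$ divides $H$. Lemma 2 then gives (5).

**Step 3: Completing the induction.** Suppose a wait ends the phase with width above $\epsilon/\Lambda$. Take the first scale $u$ after which its width exceeds $u/\Lambda$. Its width was at most $2u/\Lambda$ when that scale began. It therefore belongs to one of the sets $U$ at that scale.

There are at most $K\log^3T$ groups in a phase. By (5),
$$\langle x^\pi,\omega\rangle\le\frac{C\epsilon}\Lambda+\sum_{\text{groups}}\frac{2u}\Lambda\cdot\frac{K\epsilon}u\le\frac\epsilon2 .$$
This is (4) for the next phase.

**Step 4: The loss of the experiments.** A group $J_1$ uses $\tilde O(u/\epsilon)$ complete runs. Its loss is $\tilde O(uH)=\tilde O(\delta^{-3/2})$.

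An unskipped group with $k\ge2$ has $b\ge u^{-2}$ and $ru/\epsilon>1$. Its number of experiments is
$$\tilde O\Big(\min\{k,W\}\frac{ru}\epsilon\Big)=\tilde O\Big(\frac u{\epsilon^2\max\{k,W\}}\Big).$$
By Lemma 1 and (6), each loses at most $K(W+\sqrt{\epsilon kW}/u)$. The product is
$$\tilde O\big(u\epsilon^{-2}+\epsilon^{-3/2}\big)=\tilde O(\delta^{-3/2}),$$
because $u\le\sqrt\delta$ and $\epsilon\ge\delta$.

There are polylogarithmically many groups. The closing repetitions of a candidate lose at most $K\delta T$. The final use of the fallback plan loses at most $KH\sqrt\delta$. This proves the theorem for known $P$.

**Step 5: Unknown statistics.** Put $\ell=\log T$. Only observe during the first $\sqrt T$ slots. Then use epochs, where an epoch starting at time $t$ has length $L=\lceil t/\ell^6\rceil$, truncated at the horizon. There are $O(\ell^7)$ epochs.

With high probability, the empirical law satisfies
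$$\big|\sqrt{\hat P(\xi)}-\sqrt{P(\xi)}\big|\le K\sqrt{\ell/t}\quad\text{for every }\xi .$$
Choose a single-server law $P'$ that satisfies the same inequalities in place of $P$. Fix a law $P^0$ with full support and $\sum_n\lambda_n\le\mu_1$. Put
$$Q=(1-s)P'+sP^0,\qquad s=\ell^4/t .$$
Then $Q$ is a single-server law with constant $p_0/2$. During the epoch, run a fresh copy of Algorithm 1 for $Q$ and horizon $L$.

Since $Q(\xi)\ge s/K$, the ratio $z=P/Q-1$ is at most $1/\ell$. Also $|\sqrt P-\sqrt Q|\le K\sqrt s$, so $\mathbb E_Qz^2\le Ks$. Hence
$$\mathbb E_Q(1+z)^\ell\le\mathbb E_Q(1+\ell z+\ell^2z^2)\le1+K\ell^6/t .$$
The likelihood ratio of the whole epoch thus has $\ell$-th moment at most $K$ under $Q$. Hölder's inequality and $0\le\Gamma_Q\le KT^2$ give
$$\mathbb E_P\Gamma_Q\le K(1+\mathbb E_Q\Gamma_Q)=\tilde O(T^{3/5}),$$
because $\mathbb E_Q\Gamma_Q$ is the regret under the known law $Q$.

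Finally, $L\|P-Q\|_1\le K\sqrt T$. By Propositions 3 and 1(a), the epoch has loss $\tilde O(T^{3/5})$ under $P$. Summing over epochs completes the proof. □

## D PROOF OF THEOREM 2

Let $W=\lfloor c_0(T/\log^2T)^{1/5}\rfloor$ for a small constant $c_0$. One service is offered per slot. Two jobs arrive with probability $(1-1/W)/2$, and otherwise none. The utility noise is standard Gaussian.

Let $q_t$ be the backlog under any policy that never discards or idles. By Hoeffding's inequality, with high probability no busy period lasts more than $L=\lceil8W^2\log T\rceil$ slots. Put
$$h=\frac1L,\qquad v^0(w)=(1-hw)^+,\qquad v^j(w)=v^0(w)+\Delta\,\mathbf 1\{w=j\}\quad(1\le j\le W).$$
These functions are admissible if $0\le\Delta\le h$. Let $G$ be the total number of arrivals minus $h\sum_{t\le T}q_t$.

*An upper bound for every policy.* Suppose that all but $d$ jobs are served with positive $v^0$-utility. Deleting one job reduces $\sum_tq_t$ by at most the length of its busy period. So with high probability the waits of these served jobs sum to at least $\sum_tq_t-dL$, and their $v^0$-utility is at most $G-d+hdL=G$.

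Under $v^j$, any policy therefore earns at most
$$\mathbb EG+\Delta\,\mathbb E_jN_j+O(1),\tag{7}$$
where $N_j$ counts services with wait $j$.

*A policy that knows $j$.* Whenever jobs arrive and $q_{t-1}>2W$, tag one of them. Serve each tagged job at age $j$, and otherwise serve an untagged job.

While a tagged job waits, at least $W+3$ jobs are present before service and at most $W+1$ are tagged. So the policy never idles unnecessarily, and its $v^0$-utility is at least $G-q_T$.

For $t\ge W^2$, the backlog $q_t$ is at least the net input of the last $W^2$ slots. This has mean $-W$ and variance $W^2-1$. By the central limit theorem, $\mathbb P(q_t>2W)$ is bounded below. Hence, for an absolute constant $c_1>0$,
$$V_T(v^j)\ge\mathbb EG+c_1\Delta T-O(\sqrt T).\tag{8}$$

*Indistinguishability.* Given a learning policy, choose $j$ with $\mathbb E_0N_j\le T/W$. Its histories under $v^0$ and $v^j$ have relative entropy at most $\Delta^2T/(2W)$. Take $\Delta=c_1\sqrt{W/T}$, which is at most $h$ for small $c_0$. Pinsker's inequality gives
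$$\mathbb E_jN_j\le T/W+c_1T/2 .$$
By (7) and (8), the regret is $\Omega(\sqrt{WT})=\Omega(T^{3/5}/\log^{1/5}T)$. □

## E PROOF OF THEOREM 3

Use episodes of $L$ slots, each starting empty. Without a deadline, set $D=L$.

For a link and a wait $w<D$ with $j$ samples, define the optimistic utility as the sample mean plus $\sqrt{\beta/j}$, clipped to $[0,1]$. It is 1 if $j=0$, and 0 for $w\ge D$. In each episode, run the optimal plan for these utilities and the empirical input law.

By Proposition 3, this plan's expected optimistic utility under $P$ is at least $V_L(P)-KL\|P-\hat P\|_1$. These errors sum to $\tilde O(L+\sqrt T)$.

A sample count grows by at most $CL$ within an episode. A link and wait sampled $j$ times in all therefore accumulates overestimation at most $K(L+\sqrt{\beta j})$. By Cauchy–Schwarz, the regret is at most
$$\frac TL(gL-V_L)+\tilde O\big(DL+\sqrt{DT}\big).$$
Take $L=\lceil T^{1/3}\rceil$ with Proposition 1(b), or $L=\lceil\sqrt T\rceil$ with Proposition 1(c). □

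## F PROOF OF THEOREM 4

Constants in this appendix depend only on $k$. The network and input law are fixed. Only the utilities depend on a large integer $R$.

### F.1 The Network

There are *modes* $j=0,\dots,k+2$, the last of which is called *rest*. For levels $i=1,\dots,k+1$, put
$$f_i(j)=\begin{cases}1,&j<i,\\-1,&j=i,\\0,&j>i.\end{cases}$$

Level $i$ has two servers $p_i^+$ and $p_i^-$, called *pools*. Mode $j$ owns $1\mp f_i(j)$ *sites* attached to $p_i^\pm$. Each mode thus owns $r=2(k+1)$ sites. Let $S$ be the total number of sites and $Z$ the number of *conflicts*, meaning pairs of sites in different modes.

A pool with $d$ attached sites offers service $d-1$ in each slot. The exception is $p^-_{k+1}$, which offers $d$ and pays $1/4$ at every wait.

The rest of the network consists of two copies of one device, which share the pools. In each copy:

- each site has a private server, and a dispatcher linked to that server and to the site's pool;
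- each conflict has a dispatcher linked to its two private servers.

In each slot a fair coin selects one copy. There, every site dispatcher receives one job and no private service is offered. In the other copy, every private server offers one service, and one job arrives at a uniformly chosen conflict dispatcher.

Every pool has $d\ge3$. So splitting each dispatcher's traffic evenly leaves every server strictly underloaded.

The utilities are as follows, with $\gamma=1/(8ZS)$.

- A conflict job pays 1 at wait 0, and nothing later.
- A job of site $s$ at its private server pays $b_s$ at waits 0 and 1, and nothing later. Here $b_s=\frac12+2\gamma$ for rest sites, and $b_s=\frac12+2\gamma+2\rho/r$ otherwise.
- For $i\le k$, the pools $p_i^\pm$ pay $(\frac12-h_iw)^+$, where $h_i=\eta_iR^{-i}$.
- The *top pool* $p^+_{k+1}$ pays $\frac12$ in the *patient* instance and $\frac12\mathbf 1\{w\le D\}$ in the *impatient* instance. Here $D=2\lfloor R^k/(4S)\rfloor$.

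We choose the constants $\eta_i>0$ and the number $0\le\rho=O(1/R)$ below.

### F.2 Reduction to Counters

The *pattern* $X_t$ is the set of sites whose jobs go to private servers in slot $t$. Regard all other site jobs as sent to their pools.

A privately routed job can earn utility only in the next slot, and service is offered then with probability $1/2$. It is displaced only if the arriving conflict has both its sites in $X_t$. Apart from the 1 per slot available from conflict jobs, the best expected return from pattern $X$ is
$$F(X)=\frac12\sum_{s\in X}b_s-\frac1{2Z}\sum_{\text{conflicts }\{s,s'\}\subseteq X}\min\{b_s,b_{s'}\}.$$

Put $\phi(X)=F(X)-|X|/4-\gamma r$. Call $X$ *pure* if it is the full site set of one mode. Then $\phi=0$ for rest, and $\phi=\rho$ for the other pure patterns. Every impure pattern has $\phi\le-\gamma/2$, because it is a proper subset of a mode or contains a conflict.

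Give each pool other than $p_{k+1}^-$ a counter. Its net input $\Delta(X)$ is 1 minus the number of its sites in $X$. For mode $j$, the net input to $p_i^\pm$ is $\pm f_i(j)$.

A *schedule* is a sequence of patterns and nonnegative integer counter vectors $q(t)$, starting and ending at zero. Its *corrections* are $z(t)=q(t)-q(t-1)-\Delta(X_t)$. With $s_i=q_i^++q_i^-$, its *profit* is
$$\sum_t\Big(\phi(X_t)-\frac14\|z(t)\|_1-\sum_{i\le k}h_is_i(t)\Big).$$

**Lemma 3.** *Up to a common term linear in $T$ and an error $O(1)$, the following hold.*

*(a) Every policy induces a random schedule with the same patterns, whose expected profit is at least the policy's expected utility. In the impatient instance, its top counter stays below $R^k$.*

*(b) In the patient instance, a policy can earn the profit of any schedule. In both instances, always resting earns zero.*

*Proof.* Let $q(t)$ count the waiting jobs that eventually earn positive utility. Call the other jobs *lost*, and call service *unused* if it earns nothing. A pool earns half its number of paying jobs, minus $h\sum_tq(t)$, where $h=0$ for the top pool. This equals
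$$\tfrac14(\text{sent}+\text{offered})-\tfrac14(\text{lost}+\text{unused})-h\sum_tq(t).$$
Lost plus unused is at least $\sum_t|z(t)|$, and $S-|X_t|$ jobs are sent to pools in slot $t$. This proves the bound in (a). In the impatient instance the top counter is at most $SD<R^k$.

For (b), follow the patterns, serve without idling, and discard any backlog above $q(t)$. Discards in slot $t$ are at most the negative part of $z(t)$. Total idle service minus total discards equals $\sum_tz(t)$. So their sum is at most $\sum_t|z(t)|$, and holding costs are at most those of the schedule. □

### F.3 A Large Top Counter Is Necessary

A *cycle* is a periodic schedule without rest. Its counters need not visit zero. Its *cost* is $\rho$ minus its profit per slot. This is a sum of nonnegative terms for impure patterns, corrections and holding. A cycle is *capped* if its top counter stays below $R^k$.

For example, play mode 0 once, and then mode $i$ for $2^{i-1}$ slots, for $i=1,\dots,k+1$. This needs no corrections, has $s_1=1$, and has bounded counters. So a capped cycle with cost below $2\eta_1/R$ exists.

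**Lemma 4.** *There are constants $\eta_1,\dots,\eta_k,\sigma>0$ with the following property. Every capped cycle with cost at most $2\eta_1/R$ can be replaced by a cycle that costs at least $\sigma/R$ less and whose average counters are $O(R^k)$.*

*Proof.* Let $j_t$ be the mode in slot $t$, with $j_t=0$ for impure patterns. Let $e(t)$ be the $\ell_1$ distance between $q(t)-q(t-1)$ and the net input of mode $j_t$. Its average satisfies $\bar e\le K_0\eta_1/R$, where $K_0$ does not depend on the $\eta_i$.

Put $c_0=2^{-k}/(100k)$ and $\eta_1=c_0/K_0$. We first claim that some level $i\le k$ holds stock while it is not in use:
$$\text{the average of }s_i(t)\mathbf 1\{j_t>i\}\text{ is at least }c_0R^{i-1}.\tag{9}$$

Suppose not, and choose $t$ uniformly in a period. By periodicity, $|\mathbb Ef_i(j_t)|\le\bar e$ at every level. Hence $\mathbb P(j_t\le i)=2\,\mathbb P(j_t<i)+O(1/R)$, and
$$\mathbb P(j_t=0,\ e(t)=0)=2^{-k-1}+O(1/R).$$
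For $i\le k$ let $I_i=(t,t+4R^i]$. By Markov's inequality, each of the conditions
$$\sum_{t'\in I_i}e(t')\le\tfrac12R^{i-1},\qquad\sum_{t'\in I_i}s_i(t')\mathbf 1\{j_{t'}>i\}\le\tfrac12R^{2i-1}$$
fails with probability at most $8c_0$. So some $t$ satisfies all of them and has $j_t=0$ and $e(t)=0$. For this $t$, we have $s_1(t)\ge1$.

Suppose $s_i(t)\ge R^{i-1}$. The first condition gives $s_i\ge R^{i-1}/2$ throughout $I_i$. By the second, at most $R^i$ slots of $I_i$ have mode above $i$. So $f_{i+1}$ sums to at least $2R^i$ over $I_i$.

If $i<k$, the counter $q^-_{i+1}$ falls by at least $R^i$, which forces $s_{i+1}(t)\ge R^i$. By induction we reach $i=k$. There the top counter rises by at least $R^k$, contradicting the cap. This proves (9).

Fix such an $i$. Cut the cycle, repeated if necessary, into windows of length $L=A_iR^i$ at a uniform offset. Within each window, move the slots with $j_t>i$ to the end. These slots are pure and have zero net input at levels up to $i$.

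At levels up to $i$, retain the old counter values in the unmoved slots and use zero in the moved slots. By (9), this saves holding cost at least $c_0\eta_i/R$. By the triangle inequality, a window's corrections grow by at most twice the old value of $\sum_{l\le i}s_l$ at its end. The cost bound makes the mean of that value at most $2\eta_1R^{i-1}/\eta_i$. So for some offset, the added cost is at most $\eta_1/(\eta_iA_iR)$.

At higher levels, keep the corrections at their old times. Permuting patterns within windows moves each counter by at most $2SL$. Add $2SL$ to keep it nonnegative. For large $R$, the added holding cost is at most $9SA_i\eta_{i+1}/R$. It is zero if $i=k$.

Choose successively
$$A_i=\Big\lceil\frac{4\eta_1}{c_0\eta_i^2}\Big\rceil,\qquad\eta_{i+1}=\frac{c_0\eta_i}{36SA_i}.$$
The net saving is at least $c_0\eta_i/(2R)$, so $\sigma=c_0\eta_k/2$ works. The new top counter is $O(R^k)$, and the cost bounds the averages of the others. □

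### F.4 The Two Instances

Let $c(\rho)$ be the infimum of the costs of capped cycles. It is continuous in $\rho$, and Lemma 4 gives $\sigma/R\le c(\rho)<2\eta_1/R$. By the intermediate value theorem, choose $\rho\in[0,2\eta_1/R]$ with
$$\rho=c(\rho)-\frac\sigma{2R}.$$
Every capped cycle now has profit at most $-\sigma/(2R)$ per slot. By Lemma 4, some cycle with average counters $O(R^k)$ has profit at least $\sigma/(3R)$ per slot.

Deleting a rest slot and merging its correction into a neighboring slot never reduces profit. So in the impatient instance,
$$\text{regret}\ \ge\ \frac\sigma{2R}\,\mathbb E[\text{number of non-rest slots}]-O(1).\tag{10}$$

Let $\Pi(T)$ be the supremum of profit over $T$-slot schedules. It is nondecreasing and superadditive. A uniformly placed stretch of the profitable cycle can be started and ended at zero for an expected cost $O(R^k)$. Hence
$$\Pi(T_0)\ge\frac{\sigma T_0}{4R}$$
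for some $T_0=\Theta(R^{k+1})$ that is a multiple of $D/2$. Since $\Pi(2T_0)-\Pi(T_0)\ge\Pi(T_0)$, some $T\in[T_0,2T_0]$ satisfies
$$\Pi(T)-\Pi(T-D/2)\ge\frac{\sigma D}{8R}.\tag{11}$$

Fix this horizon and any policy. During the first $D$ slots no wait exceeds $D$, so the two instances produce identically distributed histories. Consider the event that at least $D/2$ of these slots are rest slots.

If it has probability below $1/2$, then (10) gives regret at least $\sigma D/(8R)-O(1)$ in the impatient instance. Otherwise, with probability at least $1/2$ the induced profit is at most $\Pi(T-D/2)$. Lemma 3 and (11) then give regret at least $\sigma D/(16R)-O(1)$ in the patient instance.

In both cases the regret is $\Omega(R^{k-1})=\Omega(T^{1-2/(k+1)})$. Letting $R\to\infty$ completes the proof. □
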